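# Exact Continuous Symmetry on a Grid with Local Lie Algebra Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard discretizations of rotation symmetry give up either exactness or locality. Finite differences are local but do not close into a Lie algebra, while Fourier and spherical harmonic methods close exactly but couple distant pixels. We show that this trade-off can be avoided. We construct an orthogonal representation of the full Euclidean group on every lattice in $\mathbb R^n$, and of the full rotation group on every quasi-uniform mesh of a sphere. In both cases (1) sampled band-limited signals transform exactly as in the continuum, and (2) the entries of the generators decay faster than any power of the distance in pixels, uniformly in the resolution. This provides the discrete symmetry that Lie algebra convolutional networks presuppose, and a counterpart for spatial symmetry of exact lattice chiral symmetry. We also show that a shared stencil, exponential decay and larger affine groups are impossible.

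## 1 Introduction

Equivariant networks are derived for functions on a continuous space, but they run on pixels, voxels and meshes. The Lie algebra convolutional network (L-conv) of Dehmamy et al. (2021) keeps the group continuous on a discrete space by representing its generators as matrices $L_i$. Their derivation (Sec. 4, SI B.1 and B.2) asks three things of these matrices. They should *close* under the commutator, so that they generate the group. They should be *local*, like the vector fields they replace. They should be *consistent* with the action in the continuum.

However, it has been unclear whether matrices with all three properties exist. The Shannon–Whittaker generators of Rao and Ruderman (1999), which L-conv uses as ground truth, decay only like the inverse distance. Spherical harmonic methods (Cohen et al., 2018) use global transforms. Graph methods (Defferrard et al., 2020) are sparse but only approximately equivariant.

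The same conflict appears in lattice gauge theory, where $SU(2)\cong\mathbb S^3$ is replaced by a mesh. Jakobs et al. (2023) keep the generators local and lose closure. Romiti and Urbach (2023) obtain closure, and exactness on a band, with dense matrices. They ask which properties can be kept together, and whether there is an analogue of the no-go theorem of Nielsen and Ninomiya (1981).

We show that the three properties are compatible when locality means rapid decay on the scale of the mesh. Our results are the following.

- We construct an exact action of the Euclidean group $E(n)$ on any lattice, with local generators and one real value per pixel.
- We do the same for $O(n+1)$ on any quasi-uniform mesh of $\mathbb S^n$. In both cases the action agrees with the continuum up to a fixed fraction of the sampling frequency.
- We obtain local, exactly equivariant L-conv layers on $SU(2)$, and local, exactly conserved Noether currents.
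- We prove that rotations cannot be generated by a shared stencil, even on the circle. Exactness on a band rules out exponential decay on a lattice, and scalings and shears cannot be added to $E(n)$.

Exact Lie algebras of difference operators have been found before in special settings. The umbral calculus of Levi et al. (2004) preserves commutation relations on an infinite lattice, but does not provide a unitary group action. The finite oscillator of Miki et al. (2013) has an exact $su(2)$ symmetry on a triangular grid with trinomial weights. It recovers planar rotations in a limit and has no translations. In spirit, our result is closest to the exact chiral symmetry that Lüscher (1998) derived from the relation of Ginsparg and Wilson (1982). That symmetry also deforms the action at high frequencies, and also needs decaying tails (Horváth, 1998). To our knowledge, no such construction was known for rotations.

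## 2 Background

We fix our conventions for meshes and local operators, and recall the semiclassical calculus used in the proof.

**Notations.** The pair $(M,G)$ is either $(\mathbb S^n,O(n+1))$ with $n\ge1$, or $(\mathbb R^n,E(n))$ with $n\ge2$. Distances are Euclidean, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The group acts on $L^2(M)$ by $\pi(g)f(x)=f(g^{-1}x)$. We identify elements of its Lie algebra $\mathfrak g$ with the vector fields by which they act, and fix a basis $X_i$ of coordinate rotations and translations. Let $\Delta\ge0$ be the Laplacian. The *band* $\mathcal B(\Lambda)$ is the spectral subspace $\{\Delta\le\Lambda^2\}$.

**Meshes.** Let $\mathcal S=\{x_\mu\}\subset M$ have weights $w_\mu$, and define the sampling map by $(Jf)_\mu=\sqrt{w_\mu}f(x_\mu)$. We call $\mathcal S$ an *$(h,D)$-mesh* if:

- every point of $M$ is within distance $h$ of a node;
- every ball of radius $h$ contains at most $D$ nodes, and $0<w_\mu\le Dh^n$;
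- $J:\mathcal B(1/(Dh))\to\ell^2(\mathcal S)$ is an isometry.

Every lattice in $\mathbb R^n$ is a mesh with constant weights, by the sampling theorem. On the sphere, every finite set admits such weights, with $D$ depending only on $n$ and the ratio of covering radius to separation (Mhaskar et al., 2001; Narcowich et al., 2006).

**Local operators.** Fix a length scale $\ell$. We always work with families of objects, and constants are uniform over the family. A *grid space* is a Hilbert space with an orthonormal basis $e_\tau$ and sites $x_\tau\in M$ of bounded density: each ball of radius $\ell$ contains $x_\tau$ for a bounded number of $\tau$. The position operator $\hat x$ multiplies $e_\tau$ by $x_\tau$. On $L^2(M)$ it multiplies by $x$.

An operator $A$ between such spaces is *local* if

$$A(t)=e^{it\cdot\hat x/\ell}A\,e^{-it\cdot\hat x/\ell}$$

is smooth in operator norm, with derivatives of each order $p\ge0$ uniformly bounded. Real spaces are complexified for this definition. The following lemma is of a standard type (compare Jaffard, 1990), and is proved in SI A.

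**Lemma 1 (Calculus of local operators).**

*(a) Sums, products and adjoints of local operators are local. If $A$ is local and $\|I-A\|\le\frac12$, then $A^{-1}$ is local. If $A$ is local and $A\ge c>0$, then $A^{\pm1/2}$ are local.*

*(b) Let $A$ take values in a grid space, and measure its rows $A^*e_\tau$ by*

$$r_k(A)=\sup_\tau\big\|\langle(\hat x-x_\tau)/\ell\rangle^kA^*e_\tau\big\|.$$

*Then $\|A\|\le C\,r_{n+1}(A)$, where $C$ depends only on $n$ and the density. Moreover, $A$ is local if and only if every $r_k(A)$ is bounded.*

Between two grid spaces, locality therefore means $|A_{\tau\upsilon}|\le C_k\langle(x_\tau-x_\upsilon)/\ell\rangle^{-k}$ for all $k$. On the sphere, an operator of norm $O(\ell^\infty)$, meaning $O(\ell^k)$ for all $k$, is local.

**Filters.** A *filter* is an operator $a(\ell\sqrt\Delta)$, where $a:[0,\infty)\to[0,1]$ is smooth, compactly supported and constant near $0$. We denote the operator by $a$ as well. It commutes with $G$, and its kernel satisfies

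$$|a(x,y)|\le C_k\,\ell^{-n}\langle(x-y)/\ell\rangle^{-k}.\tag{1}$$

On $\mathbb R^n$ this is the decay of a Fourier transform. On the sphere it follows in the same way from (S2) below. By the Schur test, filters are local.

**Semiclassical calculus.** On $\mathbb S^n$ we take $\ell=1/N$, with $N$ a positive integer, as the semiclassical parameter. Let $\Psi$ be the algebra of compactly microlocalized pseudodifferential operators with classical symbols. Let $\Psi^+$ be generated by $\Psi$, smooth functions and the operators $\ell X_i$. Each $A\in\Psi^+$ has a principal symbol $\sigma(A)$ on $T^*\mathbb S^n$, supported in its wavefront set $\mathrm{WF}(A)$. We use the following facts (Zworski, 2012, Chs. 11, 14 and 15; Dyatlov and Zworski, 2019, App. E).

**(S1)** $\Psi$ is an ideal in $\Psi^+$, closed under adjoints. Its elements are uniformly bounded and have compact wavefront sets. The symbol is multiplicative, and $A\in\Psi$ has zero symbol if and only if $A\in\ell\Psi$. We have $\mathrm{WF}(A^*)=\mathrm{WF}(A)$ and $\mathrm{WF}(AB)\subset\mathrm{WF}(A)\cap\mathrm{WF}(B)$. An empty wavefront set implies norm $O(\ell^\infty)$. If $A\in\Psi$ has wavefront set in an open set $\Omega$, then $A=AA'^*+O(\ell^\infty)$ for some $A'\in\Psi$ with $\mathrm{WF}(A')\subset\Omega$.

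**(S2)** A filter $a$ belongs to $\Psi$, with symbol $a(|\xi|)$ and wavefront set in $\{|\xi|\in\operatorname{supp}a\}$. The wavefront set of a function lies over its support.

**(S3)** If $B\in\Psi$ is self-adjoint, then $(I+B^2)^{-1}\in I+\Psi$.

**(S4)** (Egorov's theorem.) Let $H_t\in\Psi$ be a smooth self-adjoint family. Let $U$ be the time-one solution of $i\ell\,\partial_tU_t=H_tU_t$, $U_0=I$, and let $\Phi$ be the time-one Hamiltonian flow of $\sigma(H_t)$. For $A\in\Psi^+$, both $U^*AU-A$ and $UAU^*-A$ belong to $\Psi$, and $\sigma(U^*AU)=\sigma(A)\circ\Phi$.

## 3 Local Lie Algebra Generators

Cutting off the continuum generators sharply in frequency preserves their commutators but destroys locality. Cutting them off smoothly does the opposite. Our idea is to change the meaning of position as the frequency grows. Low frequencies sit at their true positions. High frequencies sit at positions determined by their *harmonic labels*, and in that arrangement a sharp cutoff is local.

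**Theorem 1 (Exact symmetry with local generators).** *For every $n$ and $D$ there are constants $c>0$ and $C_k$ with the following property. Every $(h,D)$-mesh of $M$ carries a strongly continuous orthogonal representation $\rho$ of $G$ on the real space $\ell^2(\mathcal S)$ such that*

$$\rho(g)Jf=J\pi(g)f\qquad\text{for all }g\in G,\ f\in\mathcal B(c/h),\tag{2}$$

*and the generators $L_i=d\rho(X_i)$ satisfy, for every $k$,*

$$\big|[L_i]_{\mu\nu}\big|\le C_k\,\frac{v_i(x_\mu)}{h}\Big\langle\frac{x_\mu-x_\nu}{h}\Big\rangle^{-k}.\tag{3}$$

*Here $v_i(x)=h+|x|$ for rotations of $\mathbb R^n$, and $v_i=1$ in all other cases.*

The prefactor in (3) has the size of an ordinary finite difference weight. Since $\rho$ is a representation, the skew-symmetric matrices $L_i$ satisfy $[L_i,L_j]=\sum_k c_{ij}{}^kL_k$ exactly, at all frequencies. On an infinite mesh this holds on rapidly decreasing sequences, which the $L_i$ preserve.

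*Proof:* A *model at scale $\ell$* consists of a real grid space $K$, a strongly continuous orthogonal representation $\rho'$ of $G$ on $K$, and a local map $T:L^2(M)\to K$, subject to two conditions:

- **(M1)** $T$ is isometric and equivariant on $\mathcal B(\kappa/\ell)$, for a constant $\kappa>0$.
- **(M2)** The generators of $\rho'$ satisfy (3), with $\ell$ in place of $h$.

The proof has three steps: 1) construct models of the sphere (Lemmas 2–4); 2) assemble them into a model of $\mathbb R^n$ (Lemma 5); 3) place a model on the given mesh (Lemma 6). The steps are combined in Sec. 4. $\square$

### 3.1 A model of the sphere

We work over $\mathbb C$ until the end of this subsection. Let $\Pi$ be the projection onto $\mathcal B(N)$.

**Harmonic labels.** Let $X_{ab}=x_a\partial_b-x_b\partial_a$. Define the commuting operators

$$Q_1=-i\ell X_{12},\qquad Q_j=-\ell^2\sum_{a<b\le j+1}X_{ab}^2\quad(2\le j\le n).$$

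Their joint eigenfunctions form the Gelfand–Tsetlin basis $Y_\tau$ (Vilenkin, 1968). There is one for each $\tau\in\mathbb Z^n$ with $|\tau_1|\le\tau_2\le\dots\le\tau_n$. The eigenvalues are

$$E_1=\ell\tau_1,\qquad E_j=\ell^2\tau_j(\tau_j+j-1).$$

For $j\ge2$, $Y_\tau$ lies in an irreducible representation of $SO(j+1)$ with highest weight $(\tau_j,0,\dots,0)$. We keep only the labels with $Y_\tau\in\mathcal B(N)$, so that $\ell\tau\in[-1,1]^n$.

**Lemma 2 (Locality in the labels).** *If $A\in\Psi$, or $A=\ell X$ with $X\in\mathfrak g$, then $|\langle Y_\tau,AY_\upsilon\rangle|\le C_k\langle\tau-\upsilon\rangle^{-k}$ for all $k$.*

*Proof:* Replace $A$ by $\Pi A\Pi$. Each iterated commutator of $A$ with elements of $\mathfrak g$ is again of the same form, by (S1), and so is uniformly bounded. Commuting with $X_{12}$ multiplies the matrix entry by $i(\tau_1-\upsilon_1)$. This gives decay in the first label.

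For $j\ge2$, decompose $A=\sum_\lambda A_\lambda$ into isotypic components under conjugation by $SO(j+1)$. Let $d_\lambda$ be the dimension of type $\lambda$. Let $\lambda_1$ be the first entry of its highest weight, which is the largest eigenvalue of $iX_{12}$ in it. The character formula for the isotypic projection gives $\|A_\lambda\|\le d_\lambda^2\|A\|$. The Casimir $-\sum_{a<b\le j+1}\operatorname{ad}(X_{ab})^2$ acts on type $\lambda$ by a scalar that is at least $\lambda_1^2$. Applying it $k$ times before projecting yields

$$\|A_\lambda\|\le C_k\,d_\lambda^2\,\lambda_1^{-2k}.$$

We now use the Wigner–Eckart selection rule. The vector $A_\lambda Y_\upsilon$ lies in a sum of quotients of the tensor product of types $\lambda$ and $(\upsilon_j,0,\dots,0)$. The eigenvalues of $iX_{12}$ there are at most $\lambda_1+\upsilon_j$. Together with the same argument for the adjoint, this shows that $\langle Y_\tau,A_\lambda Y_\upsilon\rangle=0$ unless $\lambda_1\ge|\tau_j-\upsilon_j|$. Both $d_\lambda$ and the number of types with a given $\lambda_1$ grow polynomially in $\lambda_1$. Summing over $\lambda$ gives rapid decay in $|\tau_j-\upsilon_j|$. $\square$

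The labels thus form an $n$-dimensional grid on which rotations are generated locally. This grid does not yet describe physical position. We next deform the basis so that it does, for low frequencies on a large cap.

**Lemma 3 (Straightening a cap).** *Let $\mathcal C$ be an open spherical cap whose closure is not all of $\mathbb S^n$. There is $\varepsilon>0$ such that each $\mathcal B(N)$ can be made into a grid space $K_{\mathcal C}$ with these properties:*

*(a) $\ell X_i$ is local on $K_{\mathcal C}$.*

*(b) If $A\in\Psi$ has wavefront set in $\Omega=\{(x,\xi):x\in\mathcal C,\ |\xi|<4\varepsilon\}$, then $\Pi A:L^2(\mathbb S^n)\to K_{\mathcal C}$ is local.*

*Proof:* **The classical deformation.** Let $q_j=\sigma(Q_j)$. Set $\theta_1=q_1$, and $\theta_j=\sqrt{q_j}$ for $j\ge2$. These functions Poisson commute wherever they are smooth. In spherical coordinates $\phi_j$ with momenta $p_j$, they are

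$$\theta_1=p_1,\qquad\theta_j^2=p_j^2+\theta_{j-1}^2/\sin^2\phi_j.$$

Choose a point $z_0$ in the connected set $\mathcal Y=\{|\xi|<\frac12\}$ at which all $p_j>0$, and let $\theta^0=\theta(z_0)$. At $z_0$ all $\theta_j$ are positive, and $\partial\theta/\partial p$ is triangular with nonzero diagonal. By Darboux's theorem with prescribed functions (Hörmander, 1985, Thm. 21.1.6), the components of $\theta-\theta^0$ are the position variables of a canonical chart centered at $z_0$.

Let $y$ be stereographic coordinates centered at the center of $\mathcal C$, with momenta $\zeta$. Identifying the two canonical charts gives a local symplectomorphism that sends $(y,\zeta)=(0,0)$ to $z_0$ and pulls $\theta$ back to $\theta^0+y$. Near $(0,0)$ it agrees with a Hamiltonian flow $\Phi_2$ compactly supported in $\mathcal Y$ (SI A).

The contraction $y\mapsto y/s$ is the time-one flow of a smooth vector field $u$ on the sphere. Multiply the Hamiltonian $\xi\cdot u(x)$ by a cutoff supported in $\mathcal Y$ and equal to $1$ near $\xi=0$. Its flow $\Phi_1$ equals $(y,\zeta)\mapsto(y/s,s\zeta)$ near the zero section. Take $s$ large, and then $\varepsilon$ small. The Hamiltonian flow $\Phi=\Phi_2\circ\Phi_1$ then satisfies

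$$\theta\circ\Phi(x,\xi)=\gamma(x):=\theta^0+y(x)/s\qquad\text{on }\Omega,\tag{4}$$

and every $\gamma_j$ has a positive lower bound on $\mathcal C$.

**The grid space.** Quantize the time-dependent Hamiltonian of $\Phi$ by a self-adjoint family in $\Psi$. Multiply it on both sides by a filter that equals $1$ on $[0,\frac12]$ and is supported in $[0,1)$. The resulting propagator $U$ commutes with $\Pi$. Define

$$e_\tau=U^*Y_\tau,\qquad x_\tau=F(\ell\tau),\qquad F(\theta)=y^{-1}\big(s(\theta-\theta^0)\big).$$

The map $F$ is bi-Lipschitz on bounded sets, so $|x_\tau-x_\upsilon|/\ell$ is comparable to $|\tau-\upsilon|$. Hence the sites have bounded density.

The matrix of $\ell X_i$ in the basis $e_\tau$ is the matrix of $U\ell X_iU^*$ in the basis $Y_\tau$. By (S4), this operator belongs to $\ell X_i+\Psi$. Lemma 2 now gives (a).

**Comparison with position.** Choose real smooth functions $g_j$ on the sphere such that, on $\mathcal C$, $g_1=\gamma_1$ and $g_j=\gamma_j^2$ for $j\ge2$. For $A$ as in (b), set

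$$\delta_jA=\ell^{-1}\big(U^*Q_jU\,A-A\,g_j\big).$$

By (S4) and (4), the operator in parentheses has zero symbol. Thus $\delta_jA\in\Psi$ and $\mathrm{WF}(\delta_jA)\subset\mathrm{WF}(A)$, so $\delta_j$ can be iterated. Since $U^*Q_jUe_\tau=E_je_\tau$, we have

$$(\delta_j^kA)^*e_\tau=\ell^{-k}(E_j-g_j)^kA^*e_\tau.$$

Consequently, uniformly in $\tau$,

$$\big\|(E_j-g_j)^kA^*e_\tau\big\|\le C_k\ell^k.\tag{5}$$

For $j\ge2$ we have $E_j=(\ell\tau_j)^2+O(\ell)$ and $\tau_j\ge0$, while $\gamma_j$ is bounded below. Since $F(\gamma(x))=x$, it follows that

$$|x_\tau-x|\le C|\ell\tau-\gamma(x)|\le C'\Big(\ell+\sum_j|E_j-g_j(x)|\Big)\qquad(x\in\mathcal C).$$

Outside $\mathcal C$, the function $A^*e_\tau$ has norm $O(\ell^\infty)$, by (S1) and (S2). Therefore (5) bounds every $r_k(\Pi A)$, and Lemma 1(b) gives (b). $\square$

Two caps cover the sphere. We take one copy of $\mathcal B(N)$ for each, and pass low frequencies from one copy to the other near the equator. This is related to the gradual exchange technique of Berg (1975). The exchange is turned off at high frequencies by an invariant filter. Since that filter commutes with rotations, turning it off creates no coupling away from the equator.

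**Lemma 4 (Gluing two caps).** *There are $\varepsilon>0$ and a filter $\psi$, equal to $1$ on $[0,\varepsilon]$, such that $\mathbb S^n$ has a model $(K_N,\rho_N,T_N)$ at every scale $1/N$. The map $T_N$ is equivariant on all of $L^2(\mathbb S^n)$, and $T_N^*T_N=\psi^2$.*

*Proof:* Apply Lemma 3 to the caps $\mathcal C_\pm=\{\pm x_{n+1}>-\frac12\}$, with a common $\varepsilon\le\frac14$. This gives grid spaces $K_\pm$ and sets $\Omega_\pm$. Let $K_N=K_+\oplus K_-$.

Choose a smooth real function $\varphi$ that equals $0$ for $x_{n+1}\ge\frac14$ and $1$ for $x_{n+1}\le-\frac14$. Choose $\psi$ supported in $[0,2\varepsilon]$. Let $\chi$ be a filter that equals $1$ on $[0,2\varepsilon]$ and is supported in $[0,3\varepsilon]$. Set

$$B=\chi\varphi\chi,\qquad\iota=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

$$V=2(I-B\iota)^{-1}-I=(I+B^2)^{-1}\begin{pmatrix}I-B^2&-2B\\2B&I-B^2\end{pmatrix}.$$

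The operator $V$ is unitary, and it preserves $K_N$ because $B=\Pi B\Pi$. By (S3), the entries of $V$ and of $(I-B\iota)^{-1}$ lie in $\Psi^+$. Define

$$\rho_N(g)=V\big(\pi(g)\oplus\pi(g)\big)V^*,\qquad T_Nf=V(\psi f,0).$$

Then $T_N$ is equivariant and $T_N^*T_N=\psi^2$. This gives (M1) with $\kappa=\varepsilon$.

Since $\chi\psi=\psi$, the two components of $T_N$ are

$$(I+B)(I+B^2)^{-1}\chi(1-\varphi)\psi\qquad\text{and}\qquad2(I+B^2)^{-1}\chi\varphi\psi.$$

Their wavefront sets lie in $\Omega_+$ and $\Omega_-$, respectively. By Lemma 3(b), $T_N$ is local.

For $X\in\mathfrak g$ we have $d\rho_N(X)=X-[X,V]V^*$. Lemma 3(a) shows that $\ell X$ is local on $K_N$. Since $X$ commutes with $\chi$,

$$[X,V]=2(I-B\iota)^{-1}\,\chi(X\varphi)\chi\,\iota\,(I-B\iota)^{-1}.$$

The function $X\varphi$ is supported in $\{|x_{n+1}|\le\frac14\}$. Hence each entry $A$ of $[X,V]V^*$ belongs to $\Psi$ and has wavefront set in $\Omega_+\cap\Omega_-$. By (S1), there is $A'\in\Psi$ with wavefront set in the same region such that

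$$\Pi A\Pi=(\Pi A)(\Pi A')^*+O(\ell^\infty).$$

By Lemma 3(b), both $\Pi A$ and $\Pi A'$ are local as maps into either $K_+$ or $K_-$. Thus all four blocks of $[X,V]V^*$ are local. This proves (M2).

Finally, regard $K_N$ as a real Hilbert space with basis $e_\tau,ie_\tau$, both placed at $x_\tau$. Restrict $T_N$ to real functions. The bounds on rows and matrix entries are preserved. $\square$

### 3.2 A model of Euclidean space

**Lemma 5 (From spheres to Euclidean space).** *For $n\ge2$, the pair $(\mathbb R^n,E(n))$ has a model at scale $1$, and hence by dilation at every scale.*

*Proof:* **Shells.** Take the models $K_j$ of $\mathbb S^{n-1}$ from Lemma 4, and move each site $x_\tau$ of $K_j$ to $jx_\tau$. Then $K=\bigoplus_{j\ge1}K_j$ is a grid space at scale $1$. The representation $\rho'=\bigoplus_j\rho_j$ of $O(n)$ satisfies (M2).

For $f\in L^2(\mathbb R^n)$, define

$$m_j=\int_{j-1}^jr^{n-1}dr,\qquad f_j(\omega)=\frac1{m_j}\int_{j-1}^jf(r\omega)r^{n-1}dr,\qquad\Gamma f=\big(\sqrt{m_j}\,T_jf_j\big)_j.$$

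The map $\Gamma$ is an $O(n)$-equivariant contraction. Its rows are $m_j^{-1/2}\mathbf 1_{[j-1,j)}(r)\,(T_j^*e_\tau)(\omega)$. On the $j$-th shell, $|r\omega-jx_\tau|\le1+j|\omega-x_\tau|$. Hence $\Gamma$ is local, by Lemma 1(b).

On that shell, $\Gamma^*\Gamma f=\psi_j^2f_j$, where $\psi_j$ is the filter of Lemma 4 at scale $1/j$. Because the weight $r^{n-1}$ is increasing, Cauchy–Schwarz gives

$$\int_{j-1}^j|f(r\omega)-f(j\omega)|^2r^{n-1}dr\le\int_{j-1}^j|\partial_rf(r\omega)|^2r^{n-1}dr.$$

Replacing $f(j\omega)$ by the mean $f_j(\omega)$ can only decrease the left side. In the angular variables, $\|(I-\psi_j^2)f_j\|\le(\varepsilon j)^{-1}\|\nabla_\omega f_j\|$, and $|\nabla_\omega f|\le j|\nabla f|$ on the shell. Summing the squares of each error over the shells, we obtain

$$\|f-\Gamma^*\Gamma f\|\le(1+\varepsilon^{-1})\|\nabla f\|.\tag{6}$$

**Making the map isometric.** Choose $\kappa$ with $3\kappa(1+\varepsilon^{-1})\le\frac12$. Let $b$ be a filter that equals $1$ on $[0,2\kappa]$ and is supported in $[0,3\kappa]$. By (6) and Lemma 1(a),

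$$\Gamma'=\big(I-(I-\Gamma^*\Gamma)b\big)^{-1}\Gamma^*$$

is local. For $f\in\mathcal B(2\kappa)$, the operator being inverted sends $f$ to $\Gamma^*\Gamma f$. Therefore $\Gamma'\Gamma f=f$. Set

$$P=\Gamma'^*\Gamma'+(I-\Gamma\Gamma')^*(I-\Gamma\Gamma').$$

Every $z\in K$ satisfies $\|z\|\le\|\Gamma'z\|+\|(I-\Gamma\Gamma')z\|$, so $P\ge\frac12$. Thus $T=P^{1/2}\Gamma$ is local and $O(n)$-equivariant. For $f\in\mathcal B(2\kappa)$,

$$\|Tf\|^2=\|\Gamma'\Gamma f\|^2+\|\Gamma f-\Gamma\Gamma'\Gamma f\|^2=\|f\|^2.$$

**Translations.** Let $\chi$ be a filter that equals $1$ on $[0,\kappa]$ and is supported in $[0,2\kappa]$. For $u\in\mathbb R^n$, let $\Theta_u$ be the Fourier multiplier $\exp(-i\chi(|\xi|)\,u\cdot\xi)$. These real operators form a representation of $\mathbb R^n$, and $\pi(g)\Theta_u\pi(g)^{-1}=\Theta_{gu}$ for $g\in O(n)$. Define

$$\rho'(u)=I+T(\Theta_u-I)T^*.$$

This acts as $\Theta_u$ on the isometric copy $T\mathcal B(2\kappa)$, and trivially on its orthogonal complement. Both subspaces are $O(n)$-invariant, so we obtain a representation of $E(n)$.

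On $\mathcal B(\kappa)$, the operator $\Theta_u$ is translation by $u$, which gives (M1). The translation generators are $T(-i\chi(|\xi|)\xi_a)T^*$. The multiplier has a Schwartz kernel, so these generators are local, which completes (M2). $\square$

## 4 Discretized space and implementation

A model has its own sites, and its coordinates are not samples of the signal. We now embed it in a given mesh. The low frequencies go to their samples, and the remaining states go to modes left free by oversampling.

**Lemma 6 (Placing a model on a mesh).** *Given $D$ and the models above, there is $\eta>0$ with the following property. For every $(h,D)$-mesh with $\eta/2\le h/\ell\le\eta$, there is a local isometry $W:K\to\ell^2(\mathcal S)$ such that $WTf=Jf$ for all $f\in\mathcal B(\kappa/(2\ell))$.*

*Proof:* A ball of radius $\ell$ centered on $M$ contains at least $c\eta^{-n}$ nodes. A ball of radius $2\ell$ contains a number of model sites that is bounded independently of $\eta$. For small $\eta$ we can therefore choose, one at a time, distinct nodes $\mu(\tau)$ with $|x_{\mu(\tau)}-x_\tau|\le\ell$. This gives a local isometry $Z_0e_\tau=e_{\mu(\tau)}$.

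Let $a_1$ be a filter that equals $1$ on $[0,\kappa]$ and is supported in $[0,2\kappa]$. Take $\eta\le1/(2\kappa D)$, so that $J$ is isometric on the range of $a_1$. The rows of $Ja_1$ are $\sqrt{w_\mu}\,a_1(x_\mu,\cdot)$. By (1) and Lemma 1(b), $Ja_1$ is local and

$$\|Z_0^*Ja_1\|\le C\eta^{n/2},$$

where $C$ does not depend on $\eta$. Fix $\eta$ so that this is at most $\frac12$.

Let $Z_1=\big(I-(Ja_1)(Ja_1)^*\big)Z_0$. Then $\|Z_1-Z_0\|\le\frac12$, so $Z_1^*Z_1\ge\frac14$. The self-adjoint operator $(Ja_1)(Ja_1)^*$ is the identity on $J\mathcal B(\kappa/\ell)$. Hence

$$Z=Z_1(Z_1^*Z_1)^{-1/2}$$

is a local isometry whose range is orthogonal to $J\mathcal B(\kappa/\ell)$.

Let $\vartheta$ increase smoothly from $0$ on $[0,\kappa/2]$ to $\pi/2$ on $[\kappa,\infty)$. The filters $a=\cos\vartheta$ and $b=1-\sin\vartheta$ are supported in $[0,\kappa]$ and satisfy $a^2=2b-b^2$. Define the local operator

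$$W=JaT^*+Z(I-TbT^*).\tag{7}$$

Its two terms have orthogonal ranges. By (M1), the compression of $T^*T$ to $\mathcal B(\kappa/\ell)$ is the identity. It follows that

$$W^*W=Ta^2T^*+I-T(2b-b^2)T^*=I.$$

For $f\in\mathcal B(\kappa/(2\ell))$ we have $aT^*Tf=bT^*Tf=f$. Thus $WTf=Jf$. $\square$

**Completing the proof of Theorem 1.** On $\mathbb R^n$ take $\ell=h/\eta$. On the sphere, for $h\le\eta$, take $\ell=1/\lfloor\eta/h\rfloor$. Define

$$\rho(g)=W\rho'(g)W^*+I-WW^*.$$

This is an orthogonal representation. For $f\in\mathcal B(\kappa/(2\ell))$,

$$\rho(g)Jf=W\rho'(g)Tf=WT\pi(g)f=J\pi(g)f.$$

This is (2), with $c=\kappa\eta/4$. The generators are $L_i=W\,d\rho'(X_i)W^*$. Their entries obey (3) by (M2) and the locality of $W$. For rotations of $\mathbb R^n$ we also use $\langle x_\tau/\ell\rangle\le2\langle x_\mu/\ell\rangle\langle(x_\tau-x_\mu)/\ell\rangle$.

If $h>\eta$ on the sphere, then $\mathcal B(c/h)$ contains only constants, and the trivial representation suffices. $\square$

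**Using the whole band.** On $\mathbb Z^n$, the band in (2) can be any $\mathcal B(\Lambda)$ below the Nyquist frequency, $\Lambda<\pi$, if we add a number of auxiliary channels that depends only on $n$. Take $\ell=\kappa/\pi$ and let $\vartheta$ vanish on $[0,\ell\Lambda]$. In (7), let $Z$ send each $e_\tau$ to its own auxiliary channel at the nearest pixel.

**Sparse implementation.** Consider a spherical mesh with $d$ nodes, and delete the entries of $L_i$ at distance greater than $Rh$. This leaves $O(R^n)$ entries per row. By the Schur test, it changes $L_i$ by at most $C_kh^{-1}R^{-k}$ in operator norm. Taking $R=h^{-\delta}$, for any $\delta>0$, gives matrices with $O(d^{1+\delta})$ nonzero entries. Their commutation relations hold up to $O(h^\infty)$ in operator norm, so the bound also covers noisy inputs.

**Corollary 1 (Exactly equivariant L-conv).** *On any mesh of $SU(2)$ there are a left action of $SU(2)$ and matrices $L_1,L_2,L_3$ satisfying (3) such that every L-conv layer*

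$$Q[\mathbf f]=\Big(\mathbf f+\sum_iL_i\,\mathbf f\,\bar\epsilon^{\,i}\Big)W^{0T}$$

*is exactly equivariant, for all inputs $\mathbf f$ and all channel weights $\bar\epsilon^{\,i},W^0$. On samples of $\mathcal B(c/h)$, both the action and the layer agree with their continuum versions.*

*Proof:* Left and right multiplication on $SU(2)\cong\mathbb S^3$ give commuting subgroups of $O(4)$. Apply Theorem 1 and let the $L_i$ generate right multiplication. They commute with the left action. Differentiating (2) gives the agreement on the band. $\square$

## 5 Relation to other discretizations

**CNN stencils.** A convolution uses the same weights at every site. This already fails for rotations of the circle.

**Proposition 1 (No shared stencil).** *Let $L$ be a real skew-symmetric circulant matrix of size $d$, with entries $L_r$ for $-d/2<r\le d/2$. If $e^{2\pi L}=I$ and $\sum_rr^2|L_r|<d^2/(4\pi^2)$, then $L=0$.*

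*Proof:* The eigenvalues are $i\omega(m)=\sum_rL_re^{2\pi imr/d}$, and every $\omega(m)$ is an integer. The second difference of $\omega$ has absolute value at most $(2\pi/d)^2\sum_rr^2|L_r|<1$, so it vanishes. Thus $\omega$ is affine and periodic, hence constant. Skew-symmetry gives $\omega(0)=0$. $\square$

Under (3), the sum in Proposition 1 is $O(d)$. On a fine uniform mesh of the circle, a local generator of rotations must therefore vary from site to site.

**Finite differences.** Some tails are forced by exactness on a band.

**Proposition 2 (No exponential decay).** *On a lattice, no row of a translation generator satisfying (2) and (3) decays exponentially.*

*Proof:* Differentiate (2) for translation along the first axis, and apply it to band-limited Schwartz functions. This gives

$$\sum_\nu L_{\mu\nu}e^{i\xi\cdot(x_\nu-x_\mu)}=-i\xi_1\qquad(|\xi|<c/h).$$

Exponential decay would make the left side bounded and real analytic on $\mathbb R^n$. It would then equal the unbounded right side everywhere. $\square$

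**Affine groups.** Up to a linear change of coordinates, Theorem 1 covers every admissible affine group that contains the translations.

**Proposition 3 (No scalings or shears).** *Let $H\subset GL_n(\mathbb R)$ be a subgroup. Suppose $\mathbb R^n\rtimes H$ has an orthogonal representation whose translation generators $L_u$ are bounded, and nonzero for $u\ne0$. Then $H$ is conjugate to a subgroup of $O(n)$.*

*Proof:* The function $u\mapsto\|L_u\|$ is a norm on $\mathbb R^n$. It is $H$-invariant because $\rho(g)L_u\rho(g)^{-1}=L_{gu}$. Hence $H$ has compact closure and preserves an inner product. $\square$

**Digitized gauge links.** Romiti and Urbach (2023) list four requirements for a mesh of $SU(2)$: the canonical relations between the generators and the link matrix, the Lie algebra relations, unitarity of the link, and nearest-neighbor generators. They obtain the second and third, and the first on a subspace, at the cost of dense generators.

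Theorem 1 gives the same three properties with rapidly decaying generators. The link acts by multiplication at the nodes, so it is unitary and commutes with sampling. Its entries raise the harmonic degree by at most one. By (2), the canonical relations therefore hold exactly on sampled harmonics of degree at most $c/h-2$. On fine meshes these span a fixed positive fraction of the space.

## 6 Group invariant loss

Dehmamy et al. (2021) derive a divergence-free Noether current from an invariant loss in the continuum. Local generators give such a current on the mesh itself.

**Conservation laws.** On a spherical mesh, consider a loss $\phi^TH\phi$, where $H$ is symmetric, local and commutes with $\rho$. One example is $H=-h^2\sum_iL_i^2$. At a critical point of fixed norm we have $H\phi=\lambda\phi$. For any generator $L$, define

$$j_{\mu\nu}=H_{\mu\nu}\big(\phi_\mu(L\phi)_\nu-(L\phi)_\mu\phi_\nu\big).$$

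This current is antisymmetric. Since $HL=LH$, its divergence vanishes at every node:

$$\sum_\nu j_{\mu\nu}=\phi_\mu(HL\phi)_\mu-(L\phi)_\mu(H\phi)_\mu=0.$$

By (3) and the locality of $H$, the current flows between nearby nodes and depends on nearby values of $\phi$, up to rapidly decaying tails.

## 7 Conclusion and Discussions

A lattice can carry the continuous Euclidean group, and a spherical mesh the continuous rotation group, with local generators and the correct action on band-limited signals. The cost is a constant factor of oversampling and stencils that vary with position. Outside the band, the action differs from the geometric one.

The construction is theoretical, and we have not optimized its constants. The equivariance statements concern linear layers, since pointwise nonlinearities do not in general commute with $\rho$.

Two questions remain open. The first is whether a stencil of bounded range can close exactly on quasi-uniform meshes of $\mathbb S^2$ if (2) is relaxed to approximate consistency. The second is which other homogeneous spaces admit local generators. Our gluing uses the fact that a sphere is covered by two discs, so it does not apply to $\mathbb{CP}^2$ or $SU(3)$.

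# Supplementary Information

## A Extended derivations and proofs

**Proof of Lemma 1(a).** The claims about sums, products and adjoints follow from the Leibniz rule. Suppose $B$ is local and $\|B\|\le r<1$. A derivative of order $p$ of $B(t)^m$ is a sum of $m^p$ products, each with at most $p$ differentiated factors. Its norm is therefore at most $C_pm^pr^{m-p}$. Hence every power series in $B$ with bounded coefficients is local.

For $A^{-1}$, apply this to the geometric series in $B=I-A$. For $A^{\pm1/2}$, apply it to the binomial series in $B=I-A/C$, where $C$ is a uniform bound on $\|A\|$. $\square$

**Proof of Lemma 1(b).** Let $p_\tau=\langle(\hat x-x_\tau)/\ell\rangle^{n+1}$. Bounded density gives $\sum_\tau p_\tau^{-2}\le C$. By Cauchy–Schwarz,

$$\|Af\|^2=\sum_\tau|\langle A^*e_\tau,f\rangle|^2\le r_{n+1}(A)^2\sum_\tau\|p_\tau^{-1}f\|^2\le C\,r_{n+1}(A)^2\|f\|^2.$$

The rows of $A(t)$ are $e^{it\cdot(\hat x-x_\tau)/\ell}A^*e_\tau$. If $A$ is local, differentiating these rows bounds every $r_k(A)$. Conversely, each derivative and each Taylor remainder multiplies the rows by a function bounded by a power of $\langle(\hat x-x_\tau)/\ell\rangle$. If all $r_k(A)$ are bounded, the norm estimate above shows that $A(t)$ is smooth with bounded derivatives. $\square$

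**Extending a local symplectomorphism.** Lemma 3 uses the following standard fact. *Let $\mathcal Y$ be a connected symplectic manifold, and let $\Phi_0$ be a symplectomorphism between neighborhoods of two of its points. Near the first point, $\Phi_0$ agrees with the time-one flow of a compactly supported, time-dependent Hamiltonian.*

*Proof:* Such flows act transitively on $\mathcal Y$, so we may assume that both points are the origin of a Darboux chart. The maps $z\mapsto t^{-1}\Phi_0(tz)$ join the derivative $d\Phi_0(0)$ to $\Phi_0$, and the linear symplectic group is connected. Thus there is a smooth path of symplectic embeddings of a small ball, all fixing the origin, from the inclusion to $\Phi_0$.

By the Poincaré lemma, the velocity field of this path is Hamiltonian near the origin. Multiply its Hamiltonian by a compactly supported cutoff that equals $1$ near the origin. The resulting flow agrees with $\Phi_0$ on a smaller neighborhood. $\square$
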